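# Optimal Splitting of an Ordering: A Proof by a Single Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alpert and Kahng (1997) showed that, for any monotone nondecreasing objective, their dynamic program DP-RP optimally splits a cyclic ordering into $k$ intervals of bounded size. We prove this theorem by one exchange applied to an optimal partition. The usual proofs first show that the stored subsolutions are optimal, or that they keep pace with a fixed optimal solution. Our proof needs neither statement, and it uses monotonicity only to compare two complete partitions. An example shows that both statements can fail under this weaker hypothesis, although the algorithm remains correct. The exchange technique is classical and comes from the analysis of greedy algorithms.

**Keywords:** Restricted partition; Dynamic programming; Exchange argument; Monotone objective; Diameter criterion.

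## 1. Introduction

Let $V$ be a set of $n$ vertices. A *cluster* is a nonempty subset of $V$, and a *family* is a collection of pairwise disjoint clusters. The problem studied here has the following data:

- A cyclic ordering $v_1, \ldots, v_n$ of $V$.
- A number of clusters $k$, where $1<k<n$.
- Cluster size bounds $1 \le L \le U \le n$.
- An objective $f$ that assigns a real cost to each nonempty family.

The task is to cut the ordering into $k$ intervals that respect the size bounds and minimize $f$. Two standard objectives are defined from the diameter of a cluster, that is, the largest dissimilarity between two of its vertices:

- **Min-Diameter:** $f(P)=\max_{C\in P} diam(C)$.
- **Min-Sum-Diameters:** $f(P)=\sum_{C\in P} diam(C)$.

Optimal grouping of ordered data was studied by Fisher (1958) and Bellman (1973), and the role of monotonicity in dynamic programming by Mitten (1964) and Karp and Held (1967). Alpert and Kahng (1997, Theorem 1) proved that their algorithm DP-RP solves the problem above for every monotone nondecreasing objective. Later treatments of interval partitions include those of Nielsen and Nock (2014) and Little, He, and Kayas (2021).

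This note gives a simpler proof of Alpert and Kahng's theorem, for the same algorithm, with arbitrary size bounds and arbitrary tie-breaking. We take an optimal partition that contains a stored subsolution with as many clusters as possible. If that subsolution were not the whole partition, one exchange would produce an optimal partition containing a larger one.

Section 2 reviews earlier arguments, and Section 3 defines restricted partitions. Section 4 presents the algorithm and the proof, followed by a comparison with earlier proofs and some extensions. Section 5 concludes.

## 2. Review of Correctness Arguments

### Arguments Through Subproblems

The shortest common justification for such algorithms says that deleting the last cluster of an optimal partition leaves an optimal partition of the remaining vertices (see, e.g., Nielsen and Nock 2014, Section 2.1). This is true for sums, but monotonicity alone does not guarantee it (cf. Morin 1982).

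**Remark 1:** For the min-diameter objective, the initial clusters of an optimal partition need not be optimal.

*Proof:* Split the points $0,1,3,10,12$ on the line into three clusters. Two of $1,3,10,12$ must share a cluster, so $\{0\},\{1,3\},\{10,12\}$ is optimal, with cost 2. Its first two clusters have cost 2, whereas $\{0,1\},\{3\}$ has cost 1. ∎

Complete proofs therefore usually establish an auxiliary statement by induction on the number of clusters $t$. The textbook proof uses (S1) below, and Alpert and Kahng use (S2).

- **(S1)** Each stored subsolution is a cheapest feasible partition of its interval into $t$ clusters.
- **(S2)** Given an optimal partition and $t$ consecutive clusters of it, the $t$-cluster subsolution stored for their union costs no more than they do.

Alternatively, one can express the objective in a semiring and derive the recurrence from exhaustive search (Little, He, and Kayas 2021). This requires the algebraic structure and a general fusion theorem.

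### Arguments by Exchange

Greedy algorithms are often justified by modifying an optimal solution so that it agrees further with the algorithm, as in Kruskal's (1956) analysis of minimum spanning trees. Related reasoning supports dominance pruning in branch-and-bound (Kohler and Steiglitz 1974; Ibaraki 1977). Curtis (2003) distinguishes greedy conditions that compare partial solutions from those that compare their completions; see also van Melkebeek (2025). Condition (M) below is close to her "better-global" condition. We borrow this technique and apply it to the entries of the DP-RP table.

## 3. Restricted Partitions

Indices are taken modulo $n$. The *interval* $[i,j]$ consists of $v_i,v_{i+1},\ldots,v_j$, read forward around the cycle, so that $[i,i-1]=V$. An interval is *admissible* if it has at least $L$ and at most $U$ vertices.

**The Restricted Partition Problem:** A *restricted partition* is a partition of $V$ into $k$ admissible intervals. Find one that minimizes $f$.

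We assume that a restricted partition exists, that is, $kL\le n\le kU$. There are finitely many, so an optimal one exists.

## 4. Optimality of the Dynamic Program

### 4.1 The Algorithm and Its Proof

Figure 1 states DP-RP. Its three steps are Step 1, Steps 2–7, and Step 8 of Figure 6 in Alpert and Kahng (1997). We call each stored family $P^t_{[i,j]}$ an *entry*. Where the original assigns infinite cost to an impossible subsolution, we leave the entry undefined. By construction, an entry $P^t_{[i,j]}$ splits $[i,j]$ into $t$ admissible intervals.

> 1. For each admissible interval $[i,j]$, store $P^1_{[i,j]}=\{[i,j]\}$.
> 2. For $t=1,\ldots,k-1$ and each pair $i,j$, form the *candidates*
> $$P^t_{[i,m]}\cup\{[m+1,j]\},$$
> where $[i,m]$ and $[m+1,j]$ split $[i,j]$ in two, $P^t_{[i,m]}$ is defined, and $[m+1,j]$ is admissible. If there are candidates, store a cheapest one as $P^{t+1}_{[i,j]}$.
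> 3. Return a cheapest entry of the form $P^k_{[i,i-1]}$.

Figure 1. The DP-RP algorithm. Ties are broken arbitrarily.

Suppose that two partitions $P$ and $Q$ of $V$ into $k$ clusters are divided into subfamilies $P_1,\ldots,P_r$ and $Q_1,\ldots,Q_r$, with $f(P_s)\le f(Q_s)$ for every $s$. The objective is *monotone nondecreasing* if this always implies $f(P)\le f(Q)$. We need only the following special case.

> **(M)** If $A\cup R$ and $B\cup R$ are restricted partitions, both unions being disjoint, and $f(A)\le f(B)$, then $f(A\cup R)\le f(B\cup R)$.

For nonempty $R$, this is the case $r=2$ with equal second subfamilies. For empty $R$, it is trivial.

**Theorem 1:** *If $f$ is monotone nondecreasing, or more generally satisfies (M), then DP-RP returns an optimal restricted partition.*

*Proof:* Choose an optimal restricted partition $P$ and an entry $P^t_{[i,m]}\subseteq P$ so that $t$ is as large as possible. Such pairs exist because Step 1 stores every admissible interval.

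Suppose that $t<k$, and let $[m+1,j]$ be the next cluster of $P$. Then $B=P^t_{[i,m]}\cup\{[m+1,j]\}$ is a candidate for $A=P^{t+1}_{[i,j]}$, so $A$ is defined and $f(A)\le f(B)$. Both $A$ and $B$ split $[i,j]$ into $t+1$ admissible intervals. Hence replacing $B$ by $A$ in $P$ gives a restricted partition, which is optimal by (M). It contains an entry with $t+1$ clusters, contrary to the choice of $t$.

Thus $t=k$, and the optimal partition $P$ is one of the entries compared in Step 3. ∎

### 4.2 What the Proof Avoids

The inductions for (S1) and (S2) apply monotonicity to families that cover only part of $V$. They therefore read the definition as holding for every interval and every number of clusters. This is a natural reading, and Theorem 1 covers it. Our proof, however, applies monotonicity only to two complete solutions. The next remark shows that it does not implicitly establish either auxiliary statement.

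**Remark 2:** There is an objective satisfying (M) for which (S1) and (S2) are both false.

*Proof:* Take $n=6$, $k=4$, $L=1$ and $U=2$. Write $1|23$ for the family $\{\{v_1\},\{v_2,v_3\}\}$, and similarly for other families. Set
$$f(1|23)=f(12|3|45)=1,$$
and give every other family cost 2. All restricted partitions have cost 2, so (M) holds and all of them are optimal.

DP-RP stores $P^2_{[1,3]}=1|23$ and $P^2_{[1,4]}=12|34$. The candidates for $P^3_{[1,5]}$ are therefore $1|23|45$ and $12|34|5$, each of cost 2. The family $12|3|45$ is cheaper, which refutes (S1). It also forms three consecutive clusters of the optimal partition $12|3|45|6$, which refutes (S2). ∎

The example is artificial and serves only to separate the theorem from the auxiliary statements.

### 4.3 Running Time

The running time follows from Alpert and Kahng's count, which we include for completeness.

**Theorem 2:** *Suppose that the costs of admissible intervals are known, and that a candidate's cost can be computed in constant time from the costs of its two parts. Then DP-RP can be implemented in $O(k(U-L+1)n^2)$ time.*

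*Proof:* There are at most $kn^2$ triples $(t,i,j)$, each with at most $U-L+1$ candidates. Store each entry as its cost and its last cut $m$, and recover the output by following these cuts backward. ∎

Both diameter objectives allow constant-time evaluation. Their interval costs take $O(nU)$ time in total. Indeed, for $i \ne j$, the diameter of $[i,j]$ is the largest of $diam([i+1,j])$, $diam([i,j-1])$, and the dissimilarity between $v_i$ and $v_j$.

### 4.4 Linear Orderings and Maximization

For a linear ordering, intervals may not wrap around, and the algorithm stores only entries with $i=1$. The first cluster of any restricted partition is still an entry, so the proof of Theorem 1 applies. The bound in Theorem 2 improves by a factor of $n$.

If $f$ satisfies (M), then so does $-f$, as one sees by interchanging $A$ and $B$. Hence DP-RP maximizes such an $f$ when Steps 2 and 3 select the largest value.

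## 5. Conclusion

The optimality of DP-RP for monotone nondecreasing objectives follows from one extremal choice and one exchange. The textbook induction is also short, and an extremal choice is itself a form of induction, so the gain over that proof lies in structure more than in length. The statement about the quality of subsolutions is removed, and with it the need for monotonicity on incomplete partitions.
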